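# A Short Proof of the Estimation Rate for Multivariate Linear Regression with Weighted Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

We study least-squares estimation of a nearly low-rank coefficient matrix under the weighted nuclear norm (WNN) penalty with non-decreasing weights. Suh, Lin and Huo bounded the Frobenius error of the global minimizer by adapting the decomposability framework to this non-convex penalty. We give a short proof of their theorem that does not use that framework. First-order optimality bounds the error in operator norm, and it shows that the trailing singular components of the estimator can be dropped from the analysis. A rank count then gives the rate. The argument covers every stationary point and improves the dependence on the weights. The original statement omits three conditions on which its proof relies. We state them and show by example that none can be deleted.

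**KEYWORDS**

Weighted Nuclear Norm, Low-rank Matrix, Stationary Point, Estimation Error

## 1 | INTRODUCTION

Let a design $X\in\mathbb R^{n\times d_1}$ and a response $Y\in\mathbb R^{n\times d_2}$ be related by

$$Y=X\Theta^\star+E,\tag{1}$$

where $\Theta^\star\in\mathbb R^{d_1\times d_2}$ is unknown, and $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and is independent of $X$. Put $p:=\min(d_1,d_2)$ and let $\sigma_j(\cdot)$ be the $j$th largest singular value. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\star$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The matrix $\Theta^\star$ is nearly of low rank: for some $q\in[0,1]$,

$$\Theta^\star\in\mathbb B_q(r^\star):=\Big\{\Theta:\sum_{j=1}^p\sigma_j(\Theta)^q\le r^\star\Big\},\qquad 0^0:=0.$$

Given $\lambda_n>0$ and weights $0\le\omega_1\le\dots\le\omega_p$, the WNN estimator minimizes

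$$F(\Theta):=\frac1{2n}\|Y-X\Theta\|_{\rm F}^2+\lambda_n\|\Theta\|_{\omega,\star},\qquad \|\Theta\|_{\omega,\star}:=\sum_{j=1}^p\omega_j\sigma_j(\Theta).\tag{2}$$

The main theorem of Suh et al. (2024), their Theorem 7, concerns designs with i.i.d. $\mathcal N(0,\Sigma)$ rows and weights with $\omega_1>\frac12$. Set

$$\lambda_n=10\sigma\|\Sigma\|_{\rm op}\sqrt{\frac{d_1+d_2}{n}},\qquad \mathcal W:=\frac{\omega_p(2\omega_p-\omega_1+\frac12)}{\omega_1-\frac12}.\tag{3}$$

The theorem asserts that every global minimizer $\widehat\Theta$ of (2) satisfies

$$\|\widehat\Theta-\Theta^\star\|_{\rm F}^2\le c_1\mathcal W^2\left(\frac{\sigma^2\|\Sigma\|_{\rm op}^2}{\sigma_{\min}^2(\Sigma)}\right)^{1-q/2}r^\star\left(\frac{d_1+d_2}{n}\right)^{1-q/2}\tag{4}$$

with probability at least $1-c_2e^{-c_3(d_1+d_2)}$, for universal constants $c_1,c_2,c_3>0$. All statements and numbers that we quote from that paper refer to its manuscript version.

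### 1.1 | Contributions

The original proof of (4) starts from $F(\widehat\Theta)\le F(\Theta^\star)$. It writes the penalty as a difference of convex functions and splits the error along subspaces determined by $\Theta^\star$. Decomposability then confines the error to a cone-like set, on which a quadratic inequality is solved.

Our proof uses none of these steps. The idea is to truncate the *estimator* along its own singular vectors. Shrinking its trailing singular values preserves their order, so the penalty is affine in that direction and its non-convexity causes no difficulty. The whole deterministic argument is Lemma 1 and Proposition 2. It needs only trace duality and the optimality of the truncated singular value decomposition (SVD).

The shorter argument also proves more. It applies to all stationary points, including any limit of the algorithm of Suh et al. (2024). It gives an operator norm bound. It also replaces $\mathcal W^2$, which diverges as $\omega_1\downarrow\frac12$, by the smaller factor $(\omega_p+\frac12)^{2-q}$.

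The printed statement of (4) needs three corrections, all in its probabilistic part.

1. It omits the condition $n\ge2d_1$, which its proof uses through Lemma 10 of that paper.
2. The noise level scales as $\|\Sigma\|_{\rm op}^{1/2}$, as in Corollary 3 of Negahban and Wainwright (2011). One must either use this power in (3) or impose a normalization such as $\|\Sigma\|_{\rm op}\ge1$. We cover both options.
3. It omits a failure probability of order $e^{-cn}$, which its proof incurs through the same Lemma 10. This term is absorbed when $n\ge d_1+d_2$.

Theorem 4 proves the corrected statement for all $q$ and all admissible weights. The Appendix shows that the statement is false if any one correction is left out.

### 1.2 | Additional Related Literature

The proof of Suh et al. (2024) is the only earlier proof of (4) that we know. It follows Negahban and Wainwright (2011), who treated equal weights. We retain two features of the latter work: the choice of an effective rank by thresholding, and the Gaussian estimates, which we reprove in Lemma 3. For the unweighted penalty, Koltchinskii et al. (2011) argue from first-order conditions using monotonicity of the subdifferential, which requires convexity. Zhang (2026) analyzes global minimizers under that penalty through Mirsky's singular value inequality.

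Error bounds at stationary points or local minima are known for other non-convex penalties. See Loh and Wainwright (2015) and Yun et al. (2018) for vectors, and Li and Wu (2024) for matrices. The penalties of Li and Wu apply one function to every singular value, so they do not include unequal weights.

Each step of our argument has a precedent. Bounding the gradient of the loss in the dual norm is standard for the Lasso and its matrix version (Lounici, 2008; Candès and Plan, 2011). Yagishita and Gotoh (2022) test stationarity by shrinking the trailing components in their work on exact penalization for the trimmed Lasso and the truncated nuclear norm. Passing from operator norm to Frobenius norm through a low-rank truncation is familiar from singular value thresholding (Chatterjee, 2015). Our contribution is to combine these steps into a proof of (4) with no cone condition.

### 1.3 | Organizations

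Section 2 proves the deterministic error bound, and Section 3 applies it to the Gaussian design. Section 4 discusses the limits of the method. The counterexamples are in the Appendix.

## 2 | STATIONARY POINTS AND ERROR ANALYSIS

We first record two properties of the penalty and then derive the error bound from them.

### 2.1 | Two Properties of the Weighted Nuclear Norm

For a matrix $A$, fix an SVD and let $A_k$ be the sum of its first $k$ terms, with $A_0=0$. We use two classical facts.

- *Trace duality:* $\|A\|_{\rm op}=\max\{\langle A,M\rangle:\|M\|_\star\le1\}$.
- *The Eckart–Young–Mirsky theorem* (Mirsky, 1960): $A_k$ is a nearest matrix to $A$ of rank at most $k$, in both the operator norm and the nuclear norm.

**Lemma 1** *Let $A,M\in\mathbb R^{d_1\times d_2}$, $0\le r\le p$ and $0\le t\le1$. Then*

$$\|A+M\|_{\omega,\star}\le\|A\|_{\omega,\star}+\omega_p\|M\|_\star,\tag{5}$$

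$$\|A-t(A-A_r)\|_{\omega,\star}\le\|A\|_{\omega,\star}-t\,\omega_1\|A-A_r\|_\star.\tag{6}$$

**Proof** With $\omega_0:=0$, we have

$$\|A\|_{\omega,\star}=\sum_{k=0}^{p-1}(\omega_{k+1}-\omega_k)\|A-A_k\|_\star.$$

Each $\|A-A_k\|_\star$ is the distance from $A$ to the matrices of rank at most $k$, so it is $1$-Lipschitz in the nuclear norm. The coefficients are non-negative and sum to $\omega_p$, which proves (5). For (6), subtracting $t(A-A_r)$ multiplies the last $p-r$ singular values by $1-t$ and preserves the ordering. The penalty therefore drops by $t\sum_{j>r}\omega_j\sigma_j(A)\ge t\,\omega_1\|A-A_r\|_\star$. □

### 2.2 | Error Bound at Stationary Points

We call $\widehat\Theta$ a *stationary point* of (2) if $\liminf_{t\downarrow0}\{F(\widehat\Theta+tM)-F(\widehat\Theta)\}/t\ge0$ for every $M$. Every local or global minimizer is stationary. Write

$$S:=\tfrac1nX^\top X,\qquad Z:=\tfrac1nX^\top E,\qquad G:=\tfrac1nX^\top(Y-X\widehat\Theta).$$

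The squared loss has gradient $-G$ at $\widehat\Theta$, so stationarity means that

$$\langle G,M\rangle\le\lambda_n\liminf_{t\downarrow0}\frac{\|\widehat\Theta+tM\|_{\omega,\star}-\|\widehat\Theta\|_{\omega,\star}}{t}\qquad\text{for all }M.\tag{7}$$

**Proposition 2** *Suppose that $\Theta^\star\in\mathbb B_q(r^\star)$, $\frac12\le\omega_1\le\dots\le\omega_p$, $\sigma_{\min}(S)\ge\mu>0$ and $\|Z\|_{\rm op}\le\lambda_n/2$. Put $\tau:=(\omega_p+\frac12)\lambda_n/\mu$. Then every stationary point of (2) satisfies*

$$\|\widehat\Theta-\Theta^\star\|_{\rm op}\le\tau,\qquad\|\widehat\Theta-\Theta^\star\|_{\rm F}^2\le8r^\star\tau^{2-q}.\tag{8}$$

**Proof** Let $H:=G-Z$. By (1), $H=S(\Theta^\star-\widehat\Theta)$.

**Step 1.** By (7) and (5), $\langle G,M\rangle\le\lambda_n\omega_p\|M\|_\star$ for all $M$, so $\|G\|_{\rm op}\le\lambda_n\omega_p$. Hence

$$\|H\|_{\rm op}\le\mu\tau,\qquad\|\Theta^\star-\widehat\Theta\|_{\rm op}=\|S^{-1}H\|_{\rm op}\le\tau.$$

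**Step 2.** Let $r$ be the number of singular values of $\Theta^\star$ that exceed $\tau$, and let $T:=\widehat\Theta-\widehat\Theta_r$. Taking $M=-T$ in (7) and using (6) gives

$$\langle G,T\rangle\ge\lambda_n\omega_1\|T\|_\star\ge\langle Z,T\rangle.$$

Thus $\langle H,T\rangle\ge0$, and so

$$\mu\|\Theta^\star-\widehat\Theta\|_{\rm F}^2\le\langle H,\Theta^\star-\widehat\Theta\rangle\le\langle H,\Theta^\star-\widehat\Theta_r\rangle\le\mu\tau\|\Theta^\star-\widehat\Theta_r\|_\star.\tag{9}$$

**Step 3.** By Step 1 and the choice of $r$, the matrix $\Theta^\star_r$ is within $2\tau$ of $\widehat\Theta$ in operator norm. The same then holds for the best approximation $\widehat\Theta_r$. Hence $\Theta^\star_r-\widehat\Theta_r$ has operator norm at most $4\tau$ and rank at most $2r$, and

$$\|\Theta^\star-\widehat\Theta_r\|_\star\le8r\tau+\sum_{j>r}\sigma_j(\Theta^\star)\le8\sum_{j=1}^p\min\{\tau,\sigma_j(\Theta^\star)\}\le8r^\star\tau^{1-q}.$$

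The last inequality uses $\min\{\tau,s\}\le\tau^{1-q}s^q$. Substituting into (9) proves (8). □

**Remark** Proposition 2 applies to any limit $(\widehat\Theta,\widehat\Gamma,\widehat\Lambda)$ of the WMVR-ADMM iterates of Suh et al. (2024). In the limit, their dual update gives $\widehat\Gamma=\widehat\Theta$ and their $\Gamma$-update gives $\widehat\Lambda=-G$. Their $\Theta$-update, with augmentation parameter $\rho$, then gives

$$\langle G,M\rangle\le\lambda_n\big(\|\widehat\Theta+M\|_{\omega,\star}-\|\widehat\Theta\|_{\omega,\star}\big)+\tfrac\rho2\|M\|_{\rm F}^2\qquad\text{for all }M.$$

Replacing $M$ by $tM$, dividing by $t$ and letting $t\downarrow0$ yields (7).

## 3 | STATISTICAL PROPERTIES OF THE ESTIMATOR

It remains to check the conditions on $S$ and $Z$. We do so in subsection 3.1 and state the main theorem in subsection 3.2.

### 3.1 | Additional Assumptions and Gaussian Estimates

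In this section the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $n\ge2d_1$. We use the following standard bounds (Davidson and Szarek, 2001, Theorem II.13). If $N$ is an $a\times b$ matrix with i.i.d. standard normal entries and $t\ge0$, then

$$\mathbb P\{\|N\|_{\rm op}>\sqrt a+\sqrt b+t\}\le e^{-t^2/2},\qquad\mathbb P\{\sigma_b(N)<\sqrt a-\sqrt b-t\}\le e^{-t^2/2},\tag{10}$$

where the second bound requires $a\ge b$.

**Lemma 3** *With probability at least $1-e^{-(d_1+d_2)/2}-2e^{-n/128}$,*

$$\sigma_{\min}(S)\ge\frac{\sigma_{\min}(\Sigma)}{36},\qquad\|Z\|_{\rm op}\le5\sigma\sqrt{\frac{\|\Sigma\|_{\rm op}(d_1+d_2)}{n}}.$$

**Proof** Write $X=N\Sigma^{1/2}$ and apply (10) with $t=\sqrt n/8$. Since $d_1\le n/2$, all singular values of $N$ lie in $[\sqrt n/6,\,2\sqrt n]$, except with probability at most $2e^{-n/128}$. This gives the first claim and $\|X\|_{\rm op}\le2\sqrt{n\|\Sigma\|_{\rm op}}$.

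Let the columns of $U\in\mathbb R^{n\times d_1}$ be an orthonormal basis of the column space of $X$. Given $X$, the matrix $U^\top E/\sigma$ is a $d_1\times d_2$ standard Gaussian matrix. By (10) with $t=\sqrt{d_1+d_2}$, we have $\|U^\top E\|_{\rm op}\le(1+\sqrt2)\sigma\sqrt{d_1+d_2}$, except with probability at most $e^{-(d_1+d_2)/2}$. The second claim follows from $nZ=X^\top U(U^\top E)$ and $2(1+\sqrt2)<5$. □

### 3.2 | Convergence Rate of Estimation Error

**Theorem 4** *Under the assumptions of subsection 3.1, let $\Theta^\star\in\mathbb B_q(r^\star)$ with $q\in[0,1]$, let $\frac12\le\omega_1\le\dots\le\omega_p$, and let*

$$\lambda_n\ge10\sigma\sqrt{\frac{\|\Sigma\|_{\rm op}(d_1+d_2)}{n}}.\tag{11}$$

*Then, with probability at least $1-e^{-(d_1+d_2)/2}-2e^{-n/128}$, every stationary point of (2), and hence every minimizer, satisfies*

$$\|\widehat\Theta-\Theta^\star\|_{\rm F}^2\le8r^\star\left(\frac{36(\omega_p+\frac12)\lambda_n}{\sigma_{\min}(\Sigma)}\right)^{2-q}.\tag{12}$$

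*In particular, if $\omega_1>\frac12$, $\|\Sigma\|_{\rm op}\ge1$ and $\lambda_n$ is given by (3), then (4) holds on the same event with $c_1=8\cdot360^2$.*

**Proof** On the event of Lemma 3, Proposition 2 applies with $\mu=\sigma_{\min}(\Sigma)/36$ and gives (12). If $\|\Sigma\|_{\rm op}\ge1$, the choice (3) satisfies (11). Also,

$$\mathcal W\ge2\omega_p-\omega_1+\tfrac12\ge\omega_p+\tfrac12\ge1,$$

so $(\omega_p+\frac12)^{2-q}\le\mathcal W^2$. Substituting (3) into (12) gives (4). □

We add three remarks on the theorem.

1. If $n\ge d_1+d_2$, the probability is at least $1-3e^{-(d_1+d_2)/128}$, which is the form stated by Suh et al. (2024).
2. For any positive definite $\Sigma$, equality in (11) gives (4) with $\|\Sigma\|_{\rm op}$ in place of $\|\Sigma\|_{\rm op}^2$.
3. The event of Lemma 3 does not involve the weights. They may therefore depend on the data, provided they are non-decreasing and at least $\frac12$.

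## 4 | CONCLUSION AND DISCUSSION

The estimation rate follows from two properties of the WNN: it is Lipschitz in the nuclear norm, and it decreases linearly when the trailing singular values are shrunk. Neither convexity nor global optimality is needed. The argument leaves two questions unanswered.

1. The bound (12) grows with $\omega_p$, so it does not explain the advantage of unequal weights seen in the experiments of Suh et al. (2024). Their reweighting scheme can also produce weights below $\frac12$, which neither their theorem nor ours covers.
2. Step 1 uses the fact that the Hessian of the loss is left multiplication by an invertible matrix. General trace regression, where only restricted strong convexity may be available, would need a substitute for this step.

## 5 | APPENDIX

This section shows that none of the corrections in subsection 1.1 can be left out, whatever the constants $c_1,c_2,c_3$. It is not used in the proof of Theorem 4.

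In each example $\sigma=1$, $q=0$, $r^\star=p=\omega_1=1$, the matrix $\Sigma$ is a multiple of the identity, and $\lambda_n$ is given by (3). The penalty is then the Euclidean norm $\|\cdot\|$ of a vector, and (4) reads

$$\|\widehat\Theta-\Theta^\star\|^2\le9c_1\frac{d_1+d_2}{n}.\tag{13}$$

### 5.1 | The Sample Size

Take $d_2=1$, $n=d_1-1$, $\Sigma=I$ and $\Theta^\star=te_1$, where $e_1$ is the first coordinate vector. Every minimizer lies in the row space of $X$, because projecting any other vector onto that space preserves the loss and lowers the penalty. Almost surely, $e_1$ is at positive distance from the row space. Hence the probability of (13) tends to $0$ as $t\to\infty$, however large $n$ and $d_1$ are.

### 5.2 | The Scale of the Covariance

Take $d_1=1$, $n=d_2+1$, $\Sigma=s>0$ and $\Theta^\star=0$. Write $X=\sqrt s\,N$ with $N$ standard Gaussian. At a minimizer, $G=Z-S\widehat\Theta$ has norm at most $\lambda_n$, so

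$$\|\widehat\Theta\|\ge\frac{\|Z\|-\lambda_n}{S}.$$

For fixed $N$ and $E$, the vector $Z$ is proportional to $\sqrt s$, while $\lambda_n$ and $S$ are proportional to $s$. Thus $\|\widehat\Theta\|\to\infty$ almost surely as $s\downarrow0$. The probability of (13) tends to $0$, however large $n$ and $d_2$ are.

### 5.3 | The Failure Probability

Take $d_1=1$, $n=2$ and $\Sigma=1$. Then $S$ is a standard exponential variable, and the right-hand side of (13) equals $9c_1\lambda_n^2/100$. Fix $\varepsilon\in(0,1)$ with $1/(4\varepsilon^2)>9c_1/100$, and choose $\Theta^\star$ with $\|\Theta^\star\|=\lambda_n/(2\varepsilon)$.

On $\{S\le\varepsilon\}$ we have $\mathbb E(\|Z\|^2\mid X)=Sd_2/n\le\lambda_n^2/100$. By Markov's inequality, the event $\{S\le\varepsilon,\ \|Z\|\le\lambda_n/2\}$ has probability at least $\frac{24}{25}(1-e^{-\varepsilon})$.

On this event, every minimizer satisfies $\|\widehat\Theta-\Theta^\star\|\ge\lambda_n/(2\varepsilon)$. This is immediate if $\widehat\Theta=0$. Otherwise $G=\lambda_n\widehat\Theta/\|\widehat\Theta\|$, so $S\|\widehat\Theta-\Theta^\star\|=\|G-Z\|\ge\lambda_n/2$. Hence (13) fails with probability bounded away from $0$ uniformly in $d_2$, whereas $c_2e^{-c_3(d_1+d_2)}\to0$ as $d_2\to\infty$.
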